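\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}

\title{\large Selection of Either Enantiomer by a Scalar Input\\
in a Crystallization Model with Racemization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a closed crystallizer in which two enantiomer populations are coupled by racemization in the liquid phase and temperature is the only input. The model is a nonlinear system of population and mass balances with size-independent growth and dissolution and without nucleation. Under a rank condition on the kinetics, we prove that a saturated suspension can be steered in finite time to an enantiopure solid of either prescribed handedness, within an arbitrarily small temperature range, unless the two populations have identical dissolution curves in that range. The rank condition is also necessary for this to hold for all such data and ranges. The control design uses fast three-level cycles which amplify a difference of surface areas and reduce it when run backwards.
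\end{abstract}

\section{Introduction}

The production of pure enantiomers leads to a control problem with an unusual symmetry. Mirror-image crystals obey the same kinetic laws, and an input such as temperature acts on both populations in the same way. Zuyev and Benner~\cite{ZB2020} considered two enantiomer populations with one input and stabilized a steady state by means of a weighted $L^2$ Lyapunov functional. Their model is an approximation near that steady state, with the liquid phase represented by a single variable. We address the corresponding global question: can a common scalar input eliminate one of the populations, and can the controller decide which one?

Experiments show that elimination is possible if the dissolved molecules can change their handedness. Complete deracemization has been obtained by grinding~\cite{V2005} and by temperature cycles~\cite{S2013,CXS2018}. Mechanisms involving chiral clusters are analyzed in~\cite{W2010,KU2016}, and population balance models of temperature cycling are studied numerically in~\cite{BMM2018,BMM2019}.

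The closest theoretical result is due to Deck, Hosseinalipour, and Mazzotti~\cite{DHM2024}. In a simplified formulation of the population balance model without breakage, agglomeration, or ripening, they found that deracemization occurs when dissolution is faster than growth. A ratchet effect caused by the difference between growth and dissolution is investigated experimentally in~\cite{D2025}. It is also known that the outcome depends on the initial crystal sizes and not only on the masses~\cite{BMM2019}, and that a minority of small crystals can outgrow a majority of large ones~\cite{DR}. These works describe how a given protocol responds to an initial asymmetry. We are not aware of a result that characterizes the kinetics and initial distributions for which the input can prescribe the final handedness.

Oscillating inputs that generate motion along Lie brackets are a classical tool of nonlinear control~\cite{KJ1987,SL1991,Z2016}, and quadratic drifts are a well-known obstruction to controllability~\cite{BM2018}. We use both ideas. They need separate proofs here, because the kinetics may be nonsmooth at saturation and crystals that dissolve completely are lost forever.

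Our paper solves the selection problem for a closed crystallizer with size-independent kinetics and no nucleation, starting from a saturated suspension. Theorem~\ref{thm1} determines the effect of a fast periodic input through one number, which changes sign under time reversal. In particular, faster dissolution is neither necessary nor sufficient for a cycle to amplify an asymmetry once general waveforms are allowed. Theorem~\ref{thm2} shows that, under a rank condition, either enantiomer can be selected if and only if the initial dissolution curves differ. This includes an enantiomer that is in the minority by mass, surface area, and number at once. Theorem~\ref{thm3} shows that the rank condition cannot be weakened.

\section{Crystallization Model with Racemization}\label{model}

Consider the following population and mass balances for $k=1,2$ (cf.~\cite{BMM2018,DHM2024}):
\begin{equation}\label{PB}
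\begin{aligned}
&\frac{\partial n_k(x,t)}{\partial t}+G(c_k,u)\frac{\partial n_k(x,t)}{\partial x}=0,\quad x>0,\\
&n_k(0,t)=0\quad\text{if}\;\;G(c_k,u)>0,
\end{aligned}
\end{equation}
\begin{equation}\label{MB}
\frac{d}{dt}(c_k+M_k)=r(u)(c_{3-k}-c_k),\qquad M_k=\int_0^\infty x^3n_k(x,t)\,dx.
\end{equation}
Here $n_k\ge0$ is the size distribution of the $k$-th enantiomer, $M_k$ is its solid mass, and $c_k$ is its concentration in the solution. The crystal density and the shape factor are absorbed in $n_k$. The control $u$ is the solubility, which is set by the temperature. The growth rate $G$ and the racemization rate $r$ satisfy the following assumption on an open interval $I$.

\medskip\noindent
{\bf (H)} The function $r:I\to(0,\infty)$ is continuous. The function $G:I^2\to\mathbb R$ is locally Lipschitz, and $G(u,u)=0$. For $c\ne u$, it is of class $C^\infty$ and $G_c=\partial G/\partial c>0$.

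\medskip\noindent
Inputs are piecewise continuous functions with values in $U=[u_-,u_+]\subset I$. The initial data describe a saturated suspension.

\medskip\noindent
{\bf (D)} The densities $n_k^0=n_k(\cdot,0)\ge0$ are nonzero elements of $L^\infty(0,\infty)$ with $L_k=\sup\operatorname{supp}n_k^0<\infty$, and
$$
c_1(0)=c_2(0)=\bar c\in(u_-,u_+),\qquad m:=2\bar c+M_1(0)+M_2(0)>2u_+.
$$
The last inequality means that the input cannot dissolve the whole solid phase. It holds for every sufficiently short $U$.

Equation~\eqref{PB} is understood in the sense of characteristics. Put
$$
y_k(t)=\int_0^tG(c_k(s),u(s))\,ds,\qquad w_k(t)=\min_{0\le s\le t}y_k(s).
$$
A crystal of initial size $x$ is present at time $t$ if $x>-w_k(t)$, and then has size $x+y_k(t)$. Thus the state is determined by $X=(y,w,c)\in\mathbb R^6$, and the moments of $n_k(\cdot,t)$ are
\begin{equation}\label{mom}
\mu_{kj}=\int_{-w_k}^\infty(x+y_k)^jn_k^0(x)\,dx.
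\end{equation}
We call $N_k=\mu_{k0}$ the number and $A_k=3\mu_{k2}$ the area of the $k$-th population. The moments are locally Lipschitz functions of $(y_k,w_k)$. Since $w_k$ changes only when $y_k=w_k$, we have $\dot\mu_{kj}=j\mu_{k,j-1}\dot y_k$ a.e.\ for $j\ge1$. Hence
\begin{equation}\label{sys}
\dot y_k=G(c_k,u),\qquad \dot c_k=-A_k\dot y_k+r(u)(c_{3-k}-c_k).
\end{equation}

The running minimum is Lipschitz in the uniform norm. Picard iteration and Gr\"onwall's inequality therefore give a unique local solution of~\eqref{sys}, which depends continuously on the state from which it is started. The quantity $\max_kc_k$ cannot increase above $u_+$, and $\min_kc_k$ cannot decrease below $u_-$. So the solutions are global, and
\begin{equation}\label{inv}
c_k\in U,\qquad M_1+M_2=m-c_1-c_2\ge m-2u_+>0.
\end{equation}
A state with $c_1=c_2=c^*$ is called an \emph{equilibrium with level} $c^*$. We say that an input \emph{selects} the $k$-th enantiomer if $n_{3-k}(\cdot,t)=0$ at some finite time. By~\eqref{inv}, the solid phase is nonempty and enantiopure from that time on.

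We will also use the mass and the area of the shifted initial populations:
\begin{equation}\label{curves}
\cM_k(h)=\int_0^\infty(x+h)_+^3\,n_k^0(x)\,dx,\qquad \cA_k(h)=\cM_k'(h),\qquad h\in\mathbb R.
\end{equation}

\section{Control Design}\label{design}

Consider the inputs
\begin{equation}\label{fast}
u(t)=\varphi(t/\varepsilon),\qquad\varepsilon>0,
\end{equation}
where $\varphi:\mathbb R\to U$ is $1$-periodic and piecewise continuous. We denote the mean over a period by $\av{\cdot}$ and assume that
\begin{equation}\label{mean}
\varphi(\theta)\ne\bar c\;\;\text{a.e.},\qquad \av{G(\bar c,\varphi)}=0.
\end{equation}
Write $p(\theta)=G(\bar c,\varphi(\theta))$, $q(\theta)=G_c(\bar c,\varphi(\theta))$, and $r=r(\varphi(\theta))$. Define the periodic function $P$ and the number $J$ by
\begin{equation}\label{J}
P'=p,\qquad\av{rP}=0,\qquad J=-\av{qP}.
\end{equation}
Replacing $\varphi(\theta)$ by $\varphi(-\theta)$ replaces $P(\theta)$ by $-P(-\theta)$. Thus \emph{time reversal changes the sign of $J$}. In particular, $J=0$ for sinusoidal inputs and for cycles consisting of two constant pieces.

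Let $\varphi$ take three values $u_1,u_2,u_3\ne\bar c$ on consecutive intervals of lengths $\theta_i>0$, where $\sum\theta_i=1$ and $\sum\theta_ip_i=0$. Here $p_i,q_i,r_i$ are the corresponding values of $p,q,r$. The means $P_i$ of $P$ on these intervals satisfy $P_i-P_j=\theta_lp_l/2$ for each cyclic permutation $(i,j,l)$ of $(1,2,3)$. Since $\av r\av{qP}=\sum_{i,j}\theta_i\theta_jq_ir_j(P_i-P_j)$, we obtain
\begin{equation}\label{det}
J=-\frac{\theta_1\theta_2\theta_3}{2\av r}
\det\begin{pmatrix}p_1&q_1&r_1\\p_2&q_2&r_2\\p_3&q_3&r_3\end{pmatrix}.
\end{equation}

For example, let $r=1$, $G=k_g(c-u)$ for $c\ge u$, and $G=k_d(c-u)$ for $c\le u$. The cycle $(\bar c-\rho,\bar c+\rho,\bar c+2\rho)$ with $\rho>0$ gives
$$
J=\tfrac12\theta_1\theta_2\theta_3\,\rho\,k_d(k_g-k_d).
$$
So the order ``cold, warm, hot'' has $J>0$ if growth is faster than dissolution, and the order ``cold, hot, warm'' has $J>0$ if dissolution is faster.

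We call $c\in(u_-,u_+)$ a \emph{regular level} if
\begin{equation}\label{rank}
\operatorname{span}\bigl\{(G(c,u),G_c(c,u),r(u))\,\big|\,u\in U,\;u\ne c\bigr\}=\mathbb R^3.
\end{equation}
Any two of these vectors with $u_1<c<u_2$ are linearly independent, because $p_1>0>p_2$ and $r>0$. At a regular level they can be completed to a basis by some $u_3$, and positive weights with $\sum\theta_ip_i=0$ exist. By~\eqref{det}, \emph{both signs of $J$ are realized by three-level cycles at each regular level}.

If $c$ is not regular, the same independence shows that
\begin{equation}\label{deg}
G_c(c,u)=a(c)r(u)+b(c)G(c,u),\qquad u\ne c,
\end{equation}
with some numbers $a(c)$ and $b(c)$. We call the kinetics \emph{degenerate} if an identity~\eqref{deg} holds for all $c\ne u$ in some nonempty open interval $I_0\subset I$, and \emph{nondegenerate} otherwise. For nondegenerate kinetics, the regular levels are dense in every $U$. Examples are given at the end of Section~\ref{necessity}.

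\section{Convergence Analysis}

We will show that the inputs~\eqref{fast} produce the following motion in the slow time $\tau=\varepsilon t$:
\begin{equation}\label{avg}
\frac{dh}{d\tau}=\Phi\bigl(\cA_1(h_1),\cA_2(h_2)\bigr),\qquad h(0)=0\in\mathbb R^2,
\end{equation}
where
$$
\Phi(A_1,A_2)=\frac{J\av r(A_1-A_2)}{\av r(A_1+A_2)+\av qA_1A_2}
\begin{pmatrix}A_2\\-A_1\end{pmatrix}.
$$
System~\eqref{avg} preserves $\cM_1(h_1)+\cM_2(h_2)$. Hence each $h_k$ is bounded above, the sum of the areas is bounded above and away from zero, and the solution exists for all $\tau\ge0$. Points with equal areas are stationary. So the difference of the areas keeps its sign, and each $h_k$ is monotone.

If $J>0$ and $A_1(0)>A_2(0)$, this difference increases, and $dh_2/d\tau$ is bounded above by a negative constant. Then $h_2(\tau_0)=-L_2$ for a unique $\tau_0>0$. If $J<0$, the absolute value of the difference does not increase, and $h(\tau)$ converges to a point with equal areas.

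\begin{theorem}\label{thm1}
Let {\rm(H)}, {\rm(D)}, and~\eqref{mean} hold. Then, for each $\tau_*>0$, the solutions of~\eqref{PB},~\eqref{MB} with the inputs~\eqref{fast} satisfy
\begin{equation}\label{conv}
\max_{0\le t\le\tau_*/\varepsilon}|y(t)-h(\varepsilon t)|\to0,\qquad
\max_{0\le t\le\tau_*/\varepsilon}|c_k(t)-\bar c|=O(\varepsilon)
\quad\text{as}\;\;\varepsilon\to0.
\end{equation}
If $J>0$ and $A_1(0)>A_2(0)$, there is an $\varepsilon_0>0$ such that~\eqref{fast} selects the first enantiomer for all $\varepsilon<\varepsilon_0$, and the second population disappears at the time $(\tau_0+o(1))/\varepsilon$. For each $R>0$, one $\varepsilon_0$ serves all such data with $\|n_k^0\|_\infty\le R$, $L_k\le R$, and $A_1(0)-A_2(0)\ge1/R$.
\end{theorem}

\begin{proof}
Put $e(t)=\max_{s\le t}|y(s)-h(\varepsilon s)|$. Since $h_k$ is monotone, its running minimum is $\min\{0,h_k\}$, and~\eqref{mom} gives
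\begin{equation}\label{lip}
|A_k(t)-\cA_k(h_k(\varepsilon t))|\le Ce(t)\quad\text{while}\;\;e(t)\le1,\;\;\varepsilon t\le\tau_*+1.
\end{equation}
Hence there are $\alpha>0$ and $e_0\in(0,1/2)$ such that $e(t)\le2e_0$ implies
$$
A(t)=(A_1,A_2)\in Q=\{A\in[0,\infty)^2\,|\,\alpha\le A_1+A_2\le1/\alpha\}.
$$
For $A\in Q$, define
$$
S(A)=\begin{pmatrix}\av qA_1+\av r&-\av r\\-\av r&\av qA_2+\av r\end{pmatrix},\qquad
Z(A)=-JS(A)^{-1}\begin{pmatrix}A_1^2\\A_2^2\end{pmatrix}.
$$
The eigenvalues of the symmetric matrix $S(A)$ are bounded below on $Q$ by some $\beta>0$. Note that $Q$ includes points at which one area vanishes. Inverting $S$, we find
\begin{equation}\label{ZPhi}
\av qZ(A)+JA=\Phi(A).
\end{equation}

Let the superscript $j$ denote values at $t_j=j\varepsilon$, and put
$$
\zeta_k^j=\frac{c_k^j-\bar c}{\varepsilon}+A_k^jP(0),\qquad
d^j=\zeta^j-Z(A^j),\qquad K=|d^0|+\max_Q|Z|+1.
$$
The constant $K$ does not depend on $\varepsilon$. We prove by induction that, for small $\varepsilon$,
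\begin{equation}\label{boot}
e(t_j)\le e_0,\quad|\zeta^j|\le K\qquad\text{for}\;\;0\le j\le\lceil\tau_*/\varepsilon^2\rceil.
\end{equation}
Assume these inequalities up to the index $j$. All remainders below are uniform in $j$.

On $[t_j,t_{j+1}]$, the quantities $y$, $A$, $c$, and $e$ change by $O(\varepsilon)$. In particular, $e\le2e_0$ there. Equations~\eqref{sys} give $\dot y_k=p+O(\varepsilon)$ and $\dot c_k=-A_k^jp+O(\varepsilon)$, so that
\begin{equation}\label{cper}
c_k(t_j+\varepsilon\theta)-\bar c=\varepsilon\bigl(\zeta_k^j-A_k^jP(\theta)\bigr)+O(\varepsilon^2),\qquad\theta\in[0,1].
\end{equation}
By (H),~\eqref{mean}, and dominated convergence,
$$
\int_0^1\sup_{0<|s|\le\rho}\frac{|G(\bar c+s,\varphi(\theta))-p(\theta)-q(\theta)s|}{|s|}\,d\theta\to0
\quad\text{as}\;\;\rho\to0.
$$
We substitute~\eqref{cper} into $\dot y_k=G(c_k,u)$ and integrate over the period:
\begin{equation}\label{ystep}
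y^{j+1}-y^j=\varepsilon^2\bigl(\av q\zeta^j+JA^j+o(1)\bigr).
\end{equation}
The crystals lost during this period have size $O(\varepsilon)$ at time $t_j$, and the others are shifted by $O(\varepsilon^2)$. Consequently,
$$
A^{j+1}-A^j=O(\varepsilon^2),\qquad
M_k^{j+1}-M_k^j=A_k^j(y_k^{j+1}-y_k^j)+O(\varepsilon^3).
$$
Integration of~\eqref{MB}, with~\eqref{cper} and $\av{rP}=0$, now yields
$$
\zeta_k^{j+1}-\zeta_k^j=\varepsilon\Bigl(-A_k^j\bigl(\av q\zeta_k^j+JA_k^j\bigr)+\av r(\zeta_{3-k}^j-\zeta_k^j)+o(1)\Bigr).
$$
As $Z$ is Lipschitz on $Q$, this means that $d^{j+1}=d^j-\varepsilon S(A^j)d^j+o(\varepsilon)$. The same relation holds for the preceding indices, and hence
\begin{equation}\label{dj}
|d^i|\le(1-\beta\varepsilon)^i|d^0|+o(1),\qquad i\le j+1.
\end{equation}
In particular, $|\zeta^{j+1}|\le K$.

By~\eqref{ZPhi}, the right-hand side of~\eqref{ystep} equals $\varepsilon^2(\Phi(A^j)+\av qd^j+o(1))$. Estimate~\eqref{dj} gives $\varepsilon^2\sum_{i\le j}|d^i|=o(1)$. Summing over the periods, we get
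$$
y(t)=\varepsilon\int_0^t\Phi(A(s))\,ds+o(1),\qquad t\le t_{j+1}.
$$
Together with~\eqref{avg} and~\eqref{lip}, this implies $e(t)\le o(1)+C\varepsilon\int_0^te(s)\,ds$. Gr\"onwall's inequality gives $e(t_{j+1})=o(1)$, which proves~\eqref{boot} and~\eqref{conv}.

The second population disappears exactly when $y_2$ first reaches $-L_2$. Since $h_2$ crosses this value with negative speed at $\tau_0$, the assertions on selection follow from~\eqref{conv}. For the class of data defined by $R$, convexity of $\cM_1$ gives $0\le h_1\le RM_2(0)$, and the difference of the areas along~\eqref{avg} is at least $1/R$. So one can choose $\tau_*$ with $h_2(\tau_*)\le-R-1$ for the whole class, and all the above constants and remainders are uniform in this class.
\end{proof}

\section{Selection with Scalar Input}

Theorem~\ref{thm1} selects the enantiomer with the larger area. The reversed cycle helps the other enantiomer, but only until the areas become equal. We now determine when it is possible to pass this point.

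Let $\eta>0$ be the unique number such that
$$
\cM_1(-\eta)+\cM_2(-\eta)=m-2u_+.
$$
It is the largest common layer that can be dissolved from all crystals. We call the initial populations \emph{indistinguishable in $U$} if their dissolution curves $\cM_k(0)-\cM_k(h)$ coincide on $[-\eta,0]$, that is,
\begin{equation}\label{ind}
\cA_1(h)=\cA_2(h)\quad\text{for all}\;\;h\in[-\eta,0].
\end{equation}
Differentiating three times, we see that~\eqref{ind} is equivalent to
\begin{equation}\label{ind2}
\mu_{1j}(0)=\mu_{2j}(0)\;\;\text{for}\;\;j=0,1,2,\qquad n_1^0=n_2^0\;\;\text{a.e.\ on}\;\;(0,\eta).
\end{equation}
In particular, populations that differ in number, total length, or area are distinguishable in every $U$, however short. The main result is as follows.

\begin{theorem}\label{thm2}
Let {\rm(H)} and {\rm(D)} hold, and let the kinetics be nondegenerate. If the initial populations are distinguishable in $U$, then for each $k\in\{1,2\}$ there is a piecewise constant input with values in $U$ and finitely many switchings that selects the $k$-th enantiomer, and for which
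$$
c_1(t),c_2(t)\to\bar c,\qquad M_k(t)\to M_1(0)+M_2(0)\qquad\text{as}\;\;t\to\infty.
$$
If they are indistinguishable in $U$, then no input with values in $U$ selects either enantiomer.
\end{theorem}

The proof uses the following property of constant inputs.

\begin{lemma}\label{relax}
Let $X$ be a state with $M_1,M_2>0$, let $c^*\in U$, and let
$$
\rho:=|c_1-c^*|+|c_2-c^*|\le\tfrac12\min\{M_1,M_2\}.
$$
Then the solution starting from $X$ with $u\equiv c^*$ converges to an equilibrium $X^*$ with level $c^*$ and positive masses. Moreover, $|X^*-X|\le C\rho$, where $C$ is locally uniform in $X$. If $c_1,c_2\ge c^*$, then $w$ is constant along this solution.
\end{lemma}

\begin{proof}
Since $\dot M_k=A_kG(c_k,c^*)$, equation~\eqref{MB} gives
$$
\frac{d}{dt}\sum_k|c_k-c^*|\le-\sum_k|\dot M_k|.
$$
So the total variation of $M_k$ is at most $\rho$, and $M_k$ stays above half of its initial value. All sizes are at most $L_k+y_k$, whence $A_k\ge3M_k/(L_k+y_k)$ and
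$$
\Bigl|\frac{d}{dt}\ln(L_k+y_k)\Bigr|\le\frac{|\dot M_k|}{3M_k}.
$$
Thus $y_k$ and $w_k$ have total variation $O(\rho)$ and converge. The difference $\delta=c_1-c_2$ solves $\dot\delta=-2r(c^*)\delta-\dot M_1+\dot M_2$ with an integrable forcing term, so $\delta\to0$. By~\eqref{inv}, the concentrations have a common limit. It equals $c^*$ because $y_k$ converges. Finally, the inequalities $c_k\ge c^*$ are preserved and imply $\dot y_k\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Assume first that~\eqref{ind} holds. Then $\cM_1(-\eta)>0$ and $\cM_1(0)-\cM_1(-\eta)=u_+-\bar c$. For a given input, solve~\eqref{sys} with $n_2^0$ replaced by $n_1^0$. By uniqueness, this solution has $y_1=y_2$ and $c_1=c_2$, so $c_1+M_1$ is constant. Hence $M_1(t)\ge\cM_1(-\eta)$. Applying this at the times when $y_1=w_1$, we get $w_1\ge-\eta$. By~\eqref{mom} and~\eqref{ind2}, the densities $n_1^0$ and $n_2^0$ produce the same areas along this solution. It therefore solves the original system, and neither population disappears.

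Now let the populations be distinguishable. By symmetry, we may take $k=1$. Call a state \emph{attainable} if it lies in the closure of the set of states reached from the initial one by piecewise constant inputs. By continuous dependence, any limit of states reached by such inputs from an attainable state is attainable.

It suffices to find an attainable state with $w_2<-L_2$. This condition is open, so such a state is then reached in finite time. Afterwards we set $u=\bar c$. The mass $M_1$ is bounded below by~\eqref{inv}, and the proof of Lemma~\ref{relax}, applied to the remaining population, gives the asserted limits.

Suppose that no attainable state has $w_2<-L_2$. Let $\cR$ be the set of attainable equilibria with positive masses and level in $(u_-,u_+)$. The densities and concentrations of each $X\in\cR$ satisfy (D), so Theorem~\ref{thm1} can be applied with $X$ as the initial state. We call a state \emph{balanced} if $A_1=A_2$.

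\smallskip
\emph{Step 1: motions available in $\cR$.} We have
\begin{equation}\label{order}
A_1\le A_2\quad\text{on}\;\;\cR.
\end{equation}
Otherwise we could move to a nearby regular level by Lemma~\ref{relax}, keeping $A_1>A_2$, and reach $w_2<-L_2$ by Theorem~\ref{thm1} with $J>0$.

For $X=(y,w,c)\in\cR$, let $\Gamma(X)$ consist of the equilibria $(\tilde y,\tilde w,c)$ that have the same total solid mass as $X$ and satisfy
$$
\tilde y_k>-L_k,\qquad\tilde w_k=\min\{w_k,\tilde y_k\}.
$$
This is a curve parametrized by the mass of the first population. Along it, $A_1-A_2$ increases strictly from negative to positive values, so $\Gamma(X)$ has exactly one balanced point. The solution of~\eqref{avg} started from $X$ follows $\Gamma(X)$ while both masses are positive. If the level of $X$ is regular, Theorem~\ref{thm1} gives two conclusions. The balanced point of $\Gamma(X)$ belongs to $\cR$ (take $J<0$). If $A_1<A_2$ at $X$, then all points of $\Gamma(X)$ with smaller $M_1$ belong to $\cR$ (take $J>0$).

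\smallskip
\emph{Step 2: $\mu_{11}=\mu_{21}$ at each balanced $X\in\cR$.} Suppose not, and let $c^*$ be the level of $X$. Choose a constant $u\in U$ with $\gamma:=G(c^*,u)(\mu_{11}-\mu_{21})>0$. After applying it for a short time $t$, we have
$$
A_1-A_2=6\gamma t+O(t^2),\qquad c_1-c_2=O(t^2).
$$
Lemma~\ref{relax} with the constant input $c_1(t)$ leads to a state in $\cR$ at a distance $O(t^2)$. This contradicts~\eqref{order}.

\smallskip
\emph{Step 3: each balanced $X\in\cR$ satisfies}
\begin{equation}\label{LS}
\cA_1^X(h)=\cA_2^X(h)\quad\text{for all}\;\;h\le0\;\;\text{close to}\;\;0,
\end{equation}
\emph{where $\cA_k^X$ is defined by~\eqref{curves} with the densities of $X$.}

We first show that $N_1=N_2$ at every attainable state $X'=(y',w',c')$ close enough to $X$. Fix two different regular levels slightly below the level of $X$, and let $c^*$ be either of them. If $X'$ is close to $X$, Lemma~\ref{relax} leads from $X'$ to a state $X^*\in\cR$ with level $c^*$ and the same $w'$.

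Keep $w'$ fixed. For each $\alpha\ge\max_kA_k(X')$, there are unique $\tilde y_k\ge y_k'$ at which both areas equal $\alpha$. The corresponding total solid mass is a continuous, strictly increasing, and unbounded function of $\alpha$. Its smallest value tends to the solid mass of $X$ as $X'\to X$, since $X$ is balanced and $\partial A_k/\partial y_k=6\mu_{k1}>0$. The solid mass of $X$ is less than $m-2c^*$. So, for $X'$ close to $X$, the value $m-2c^*$ is taken at exactly one $\alpha$. The resulting equilibrium is the balanced point of $\Gamma(X^*)$, and thus belongs to $\cR$.

The quantities $N_k$ and $V_k=\mu_{k0}\mu_{k2}-\mu_{k1}^2$ do not depend on $y_k$ when $w_k$ is fixed. By Step~2, their values at $X'$ satisfy
$$
V_1-V_2=\frac\alpha3\,(N_1-N_2).
$$
The two choices of $c^*$ give different values of $\alpha$. Hence $N_1=N_2$ at $X'$.

Now start from $X$ with the constant input $u_+$. We have just shown that $N_1(t)=N_2(t)$ for small $t$. By~\eqref{sys} and the moment equations, the function
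$$
v=|\mu_{11}-\mu_{21}|+|\mu_{12}-\mu_{22}|+|c_1-c_2|
$$
then satisfies $\dot v\le Cv$, and $v(0)=0$ by Step~2. So $v=0$ for small $t$. Both populations undergo the same strictly decreasing shift and keep equal areas, which proves~\eqref{LS}.

\smallskip
\emph{Step 4: all states in $\cR$ are balanced.} Suppose that $A_1<A_2$ at some $X\in\cR$. By Lemma~\ref{relax}, we may assume that its level is regular. Along $\Gamma(X)$, the number $N_1$ is continuous and tends to zero as $M_1\to0$. By Step~1, for every $\sigma\in(0,N_1(X))$ there is a state $X_\sigma\in\Gamma(X)\cap\cR$ with $N_1=\sigma$ and $A_1<A_2$.

Consider the balanced point of $\Gamma(X_\sigma)$, which also belongs to $\cR$. Its first population is obtained from that of $X_\sigma$ by a strictly positive shift. Thus $N_1=\sigma$, and $n_1$ vanishes near $x=0$. Differentiating~\eqref{LS}, we conclude that $N_2=\sigma$ and that $n_2$ vanishes a.e.\ near $x=0$.

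Let $f$ be the second density of $X$, extended by zero to negative sizes. The second population has been shifted first upwards and then downwards. Its density at the balanced point is therefore $f(x-h)$, $x>0$, for some $h\in\mathbb R$. It follows that the function $s\mapsto\int_s^\infty f(x)\,dx$ equals $\sigma$ on a nontrivial interval. Only countably many values $\sigma$ can have this property, a contradiction.

\smallskip
\emph{Step 5: conclusion.} The initial state belongs to $\cR$, so it is balanced and satisfies~\eqref{LS}. As~\eqref{ind} fails, there is a largest $\eta^*\in(0,\eta)$ such that $\cA_1=\cA_2$ on $[-\eta^*,0]$. Define $c^*\in(\bar c,u_+)$ by
$$
\cM_1(-\eta^*)+\cM_2(-\eta^*)=m-2c^*.
$$
The initial populations are indistinguishable in $[u_-,c^*]$. By the first paragraph of the proof, the input $u\equiv c^*$ gives $y_1=y_2\ge-\eta^*$ and $c_1=c_2\le c^*$. The common shift is nonincreasing and converges. This forces $c_k\to c^*$, and hence $y_k\to-\eta^*$. The limit state belongs to $\cR$. Steps~3 and~4 show that $\cA_1=\cA_2$ also in a left neighborhood of $-\eta^*$, contrary to the choice of $\eta^*$.
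\end{proof}

\section{Degenerate Kinetics}\label{necessity}

Assume that~\eqref{deg} holds on an open interval $I_0$. Solving for $a$ and $b$ from two values $u_1<c<u_2$, we see that $a,b\in C^\infty(I_0)$. Letting $u\to c$ gives $a\ge0$. The Lipschitz function $G(\cdot,u)$ solves the linear equation~\eqref{deg} across $c=u$ as well. It is therefore smooth, and its derivatives in $c$ are locally bounded on $I_0^2$. We will use these facts to construct a functional that is monotone for every input of small amplitude.

\begin{theorem}\label{thm3}
Let {\rm(H)} hold, and let the kinetics be degenerate. Then there exist $\bar c\in I$ and initial densities with $A_1(0)\ne A_2(0)$ such that, for every sufficiently short $U$ containing $\bar c$ in its interior, {\rm(D)} holds and no input with values in $U$ selects the first enantiomer.
\end{theorem}

\begin{proof}
If $b\not\equiv0$, choose $\bar c\in I_0$ with $b(\bar c)\ne0$. If $b\equiv0$ and $a'\not\equiv0$, choose it with $a'(\bar c)\ne0$. In both cases there is a $\nu>0$ such that
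$$
\chi(\alpha)=b(\bar c)\bigl(2+a(\bar c)\alpha\bigr)-a'(\bar c)\alpha
$$
does not vanish for $0<\alpha\le100\nu$, and we put $\varkappa=-\operatorname{sign}\chi$. If $b\equiv0$ and $a$ is constant, we take any $\bar c\in I_0$ and put $\nu=\varkappa=1$. Let
$$
n_1^0=\nu\,\mathbf 1_{[1,2]},\qquad n_2^0=\nu\,\mathbf 1_{[5,6]}.
$$
Denote the arithmetic means of $y_k$, $c_k$, $A_k$ by $y_0$, $c_0$, $A_0$, and put
$$
z=y_1-y_2,\qquad\delta=c_1-c_2,\qquad D=A_1-A_2,\qquad E=\delta+M_1-M_2.
$$
In this proof, $o(1)$ refers to $|U|=u_+-u_-\to0$ and is uniform in the input and in time.

\smallskip
\emph{Step 1: a barrier.} We claim that, for each $d>0$ and all sufficiently short $U$, there is no time interval $[t_-,t_+]$ on which no crystals are lost and
\begin{equation}\label{zone}
A_1\le12\nu,\qquad48\nu\le A_2\le100\nu,\qquad\varkappa\bigl(z(t_+)-z(t_-)\bigr)\ge d.
\end{equation}
The proof uses only the bound $N_k\le\nu$ on the populations, so the claim also holds with the indices exchanged.

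Suppose that such an interval exists, and let $\Delta$ denote increments from $t_-$. We may assume that $d$ is small. After shortening the interval, we may also assume that $|\Delta z|\le d$ throughout and $\varkappa\Delta z=d$ at $t_+$. By~\eqref{inv}, $\Delta M_1+\Delta M_2=o(1)$. If $\Delta y_1$ and $\Delta y_2$ have opposite signs, both are bounded by $d$ in absolute value. Otherwise $\Delta M_2=o(1)$, and so $\Delta y_2=o(1)$. In either case, $|\Delta y_k|\le d+o(1)$.

On our interval, $\Delta M_k$ is a cubic polynomial in $\Delta y_k$ whose coefficients are bounded in terms of $\nu$. For fixed $z$,
$$
\frac{\partial(M_1-M_2)}{\partial y_0}=D\le-36\nu,\qquad\frac{\partial c_0}{\partial y_0}=-A_0,
$$
where $c_0=(m-M_1-M_2)/2$. By the inverse function theorem, $c_0=\Psi(z,E-\delta)$ with a smooth function $\Psi$ defined near $(z(t_-),E(t_-))$, and
\begin{equation}\label{Psi}
\Psi(z,E)=c_0-\frac{A_0}{D}\,\delta+O(\delta^2).
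\end{equation}
Let $F(z,E)$ be the local solution of the linear transport problem
$$
F_E=\tfrac12\,a(\Psi(z,E))F_z,\qquad F(z,E(t_-))=z.
$$
On a sufficiently small square centered at $(z(t_-),E(t_-))$, we have $F_z\ge1/2$ and $F_E\ge0$. The size of this square and the bounds on the derivatives of $\Psi$ and $F$ depend only on $\nu$, $\bar c$, and $a$. For small $d$ and $|U|$, the point $(z,E)$ stays in the square.

Equations~\eqref{MB} and~\eqref{deg}, and Taylor's formula at $c_0$, give
\begin{equation}\label{three}
\begin{aligned}
&\dot E=-2r\delta=\dot\delta+D\dot y_0+A_0\dot z,\\
&\dot z=ar\delta+b\delta\dot y_0+O(|\delta|^3)=(ar+o(1))\delta,
\end{aligned}
\end{equation}
where $a$ and $b$ are evaluated at $c_0$. We use~\eqref{Psi} and then eliminate $\dot y_0$ by~\eqref{three}:
$$
\dot F=F_z\Bigl(b\delta\dot y_0+\frac{a'rA_0}{D}\delta^2+O(|\delta|^3)\Bigr)
=-\frac{F_z}{D}\Bigl(b\delta\dot\delta+\bigl(r\chi(A_0)+o(1)\bigr)\delta^2\Bigr).
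$$
The velocities $\dot y_k$ and $\dot c_k$ are $o(1)$, and so is the time derivative of $bF_z/D$. Therefore
\begin{equation}\label{W}
W=F+\frac{bF_z}{2D}\,\delta^2\qquad\text{satisfies}\qquad
\dot W=-\frac{F_z}{D}\bigl(r\chi(A_0)+o(1)\bigr)\delta^2.
\end{equation}
Since $D<0$ and $24\nu\le A_0\le100\nu$, the function $\varkappa W$ is nonincreasing for short $U$. If $b\equiv0$ and $a$ is constant, then $\dot z=ar\delta$ exactly, and $W=z+a\Delta E/2$ is constant.

On the other hand, at $t_+$ we have $\varkappa\Delta y_1>0$ or $\varkappa\Delta y_2<0$. Hence $\varkappa\Delta M_1\ge0$ or $\varkappa\Delta M_2\le0$. As $\Delta M_1+\Delta M_2=o(1)$ and $\delta=o(1)$, it follows that $\varkappa\Delta E\ge-o(1)$. The properties $F(z,E(t_-))=z$ and $F_E\ge0$ now give $\varkappa\Delta W\ge d-o(1)$. This contradiction proves the claim.

\smallskip
\emph{Step 2: selection requires crossing the barrier.} We have $M_1(0)=15\nu/4$ and $M_2(0)=671\nu/4$. For short $U$, it follows that $171\nu\le M_1+M_2\le172\nu$ at all times. H\"older's inequality gives $A_k\le3\nu^{1/3}M_k^{2/3}\le100\nu$. A population can lose crystals only when all its sizes are at most $1$, and then its mass is at most $\nu/4$. If $M_1\le8\nu$ and the second population has lost no crystals, then $A_1\le12\nu$, and all sizes in the second population exceed $4$, so that $A_2\ge48\nu$. The same is true with the indices exchanged. Suppose that an input selects the first enantiomer.

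If $\varkappa=1$, let $t_+$ be the first time when $M_1=8\nu$, and let $t_-$ be the last earlier time when $M_1=4\nu$. The second population loses no crystals before $t_+$, and the first one loses none on $[t_-,t_+]$. Over this interval, $y_1$ increases and $M_2$ decreases by at least $3\nu$. Thus~\eqref{zone} holds with $d=3/100$.

If $\varkappa=-1$, let $t_+$ be the first time when one of the masses equals $\nu$. Exchanging the indices if necessary, we call it $M_1$. Let $t_-$ be the last earlier time when $M_1=3\nu$. No crystals are lost before $t_+$. Over $[t_-,t_+]$, the shift $y_1$ decreases by at least $1/6$ and $y_2$ increases. Thus~\eqref{zone} holds with $d=1/6$.

Both cases contradict Step~1.
\end{proof}

Theorems~\ref{thm2} and~\ref{thm3} give the following criterion.

\begin{corollary}\label{cor}
Under {\rm(H)}, the kinetics is nondegenerate if and only if each enantiomer can be selected for every $U\subset I$ and all initial data that satisfy {\rm(D)} and are distinguishable in $U$.
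\end{corollary}

The criterion is easy to check. If $G=g(c-u)$ and $r$ is constant, then~\eqref{deg} is a linear differential equation for $g$ with constant coefficients. In this class, the degenerate laws are exactly those for which, near $s=0$,
$$
g(s)=\gamma s\qquad\text{or}\qquad g(s)=\gamma\,\frac{e^{bs}-1}{b},\qquad\gamma>0,\;\;b\ne0.
$$
Next, consider the usual power laws on $I\subset(0,\infty)$,
$$
G=k_g(u)\Bigl(\frac cu-1\Bigr)^{\gamma_g}\;\;\text{for}\;\;c\ge u,\qquad
G=-k_d(u)\Bigl(1-\frac cu\Bigr)^{\gamma_d}\;\;\text{for}\;\;c\le u,
$$
with smooth positive $k_g$, $k_d$ and exponents $\gamma_g,\gamma_d\ge1$. Degeneracy would make $G(\cdot,u)$ smooth with $G_c(u,u)=a(u)r(u)$. If one exponent exceeds $1$, this gives $a\equiv0$ and then $G\equiv0$ on $I_0^2$, which is impossible. If both exponents equal $1$, it gives $k_g=k_d$ on $I_0$. So these laws are nondegenerate, for every $r$, whenever one exponent exceeds $1$ or $k_g$ and $k_d$ do not coincide on any interval.

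\section{Conclusions}

For the model~\eqref{PB},~\eqref{MB} under (H) and (D), we have determined when temperature alone can prescribe the handedness of the solid phase. With nondegenerate kinetics, the only obstruction is the coincidence of the two dissolution curves (Theorem~\ref{thm2}). With degenerate kinetics, small inputs fail for some distinguishable data (Theorem~\ref{thm3}). At a regular level, the enantiomer with the larger area is selected by an explicit three-level cycle that needs no measurements (Theorem~\ref{thm1}).

The passage through the states with equal areas is established by an existence argument, and the resulting input depends on the initial distributions. We impose no bound on the switching rate and do not optimize the process time. Nucleation, breakage, and size-dependent solubility are not covered by our proofs.

\begin{thebibliography}{99}
\small

\bibitem{ZB2020} A.~Zuyev and P.~Benner, Stabilization of crystallization models governed by hyperbolic systems, arXiv:2006.00616, 2020.

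\bibitem{V2005} C.~Viedma, Chiral symmetry breaking during crystallization: complete chiral purity induced by nonlinear autocatalysis and recycling, \emph{Phys. Rev. Lett.} 94 (2005), 065504.

\bibitem{S2013} K.~Suwannasang, A.~E.~Flood, C.~Rougeot, and G.~Coquerel, Using programmed heating--cooling cycles with racemization in solution for complete symmetry breaking of a conglomerate forming system, \emph{Cryst. Growth Des.} 13 (2013), 3498--3504.

\bibitem{CXS2018} F.~Cameli, C.~Xiouras, and G.~D.~Stefanidis, Intensified deracemization via rapid microwave-assisted temperature cycling, \emph{CrystEngComm} 20 (2018), 2897.

\bibitem{W2010} J.~A.~D.~Wattis, Mathematical models of homochiralisation by grinding of crystals, arXiv:1007.3184, 2010.

\bibitem{KU2016} H.~Katsuno and M.~Uwaha, Mechanism of chirality conversion by periodic change of temperature: role of chiral clusters, \emph{Phys. Rev. E} 93 (2016), 013002.

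\bibitem{BMM2018} B.~Bod\'ak, G.~M.~Maggioni, and M.~Mazzotti, Population-based mathematical model of solid-state deracemization via temperature cycles, \emph{Cryst. Growth Des.} 18 (2018), 7122--7131.

\bibitem{BMM2019} B.~Bod\'ak, G.~M.~Maggioni, and M.~Mazzotti, Effect of initial conditions on solid-state deracemization via temperature cycles: a model-based study, \emph{Cryst. Growth Des.} 19 (2019), 6552--6559.

\bibitem{DHM2024} L.-T.~Deck, M.~S.~Hosseinalipour, and M.~Mazzotti, Exact and ubiquitous condition for solid-state deracemization in vitro and in nature, \emph{J. Am. Chem. Soc.} 146 (2024), 3872--3882.

\bibitem{D2025} S.~W.~van Dongen, J.~Maeda, B.~Kaptein, P.~Cardinael, A.~Flood, G.~Coquerel, and W.~L.~Noorduin, Mechanistic dissymmetry between crystal growth and dissolution drives ratcheted chiral amplification, \emph{J. Am. Chem. Soc.}, doi:10.1021/jacs.5c12199.

\bibitem{DR} S.~W.~van Dongen, P.~J.~Rang, K.~G.~P.~Dautzenberg, B.~Kaptein, and W.~L.~Noorduin, How crystal size and number steer asymmetric crystallization, \emph{J. Phys. Chem. Lett.}, doi:10.1021/acs.jpclett.5c03059.

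\bibitem{KJ1987} J.~Kurzweil and J.~Jarn\'{\i}k, Limit processes in ordinary differential equations, \emph{Z. Angew. Math. Phys.} 38 (1987), 241--256.

\bibitem{SL1991} H.~J.~Sussmann and W.~Liu, Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories, \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991, 437--442.

\bibitem{Z2016} A.~Zuyev, Exponential stabilization of nonholonomic systems by means of oscillating controls, \emph{SIAM J. Control Optim.} 54 (2016), 1678--1696.

\bibitem{BM2018} K.~Beauchard and F.~Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, \emph{J. Differential Equations} 264 (2018), 3704--3774.

\end{thebibliography}

\end{document}
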